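# Robust Multiclass Fisher Discriminant Analysis: A Minimax Theorem with the Exact Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

For two classes, the minimax theorem of Kim, Magnani, and Boyd shows that a single linear feature retains the full worst-case Fisher ratio over any convex compact set of means and covariances. We extend this theorem to any number $k+1$ of classes and to every continuous monotone discrimination criterion. The main result is an exact formula, in terms of the superlevel sets of the criterion, for the number of features that the theorem requires. This number is $k$ for the trace and largest-root criteria, where one convex program gives the robust discriminant. It is $k(k+1)/2$ for the distance between the closest pair of classes. For a smooth criterion with nonvanishing gradient, it is at most $k$ if the criterion is quasiconvex and infinite otherwise. The criteria of Pillai and Wilks are of the second kind, and we determine what is lost with $d\ge k$ features: a factor of exactly $k$ for Pillai's, and an additive gap of exact order $d^{-4/((k-1)(k+2))}$ for Wilks'.

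## 1 Introduction

Multiclass Fisher linear discriminant analysis (LDA) replaces a data vector $x\in\mathbb R^n$ by $d$ features $W^Tx$, with $W\in\mathbb R^{n\times d}$ chosen to keep the classes apart. Let the $k+1$ classes have means $\mu_0,\dots,\mu_k$, positive definite covariances $\Sigma_0,\dots,\Sigma_k$, and fixed positive priors $\pi_0,\dots,\pi_k$. Fix $H\in\mathbb R^{(k+1)\times k}$ with $HH^T=\mathbf{diag}(\pi)-\pi\pi^T$, and put

$$A=[\mu_0\ \cdots\ \mu_k]H,\qquad B=\sum_i\pi_i\Sigma_i .$$

Then $AA^T$ and $B$ are the between-class and within-class scatter matrices. The separation of the classes after projection is described by the $k\times k$ matrix

$$M(W,A,B)=A^TW(W^TBW)^\dagger W^TA, \tag{1}$$

where $\dagger$ denotes the pseudo-inverse. Its eigenvalues are the usual discriminant roots. If $Hu_{ij}=e_i-e_j$, then $u_{ij}^TM(W,A,B)u_{ij}$ is the squared Mahalanobis distance between the projected classes $i$ and $j$.

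We write $\mathbb S^k$, $\mathbb S^k_+$, and $\mathbb S^k_{++}$ for the symmetric, positive semidefinite, and positive definite $k\times k$ matrices, and $\langle Q,M\rangle=\mathbf{Tr}\,QM$. A *criterion* is a continuous function $\phi:\mathbb S^k_+\to\mathbb R$ such that $\phi(M)\le\phi(N)$ whenever $M\preceq N$. It gives $W$ the score

$$R(W,A,B)=\phi(M(W,A,B)).$$

When the data are known, the $k$ features $W=B^{-1}A$ are optimal for every criterion. They give $M=A^TB^{-1}A$, the same matrix as the unprojected data.

Suppose now that we know only that $(A,B)$ lies in a nonempty convex compact set $\mathcal V\subseteq\mathbb R^{n\times k}\times\mathbb S^n_{++}$. Every convex compact set of means and covariances gives such a $\mathcal V$, and every such $\mathcal V$ arises in this way. The *robust multiclass Fisher LDA problem* is

$$v_d=\max_{W\in\mathbb R^{n\times d}}\ \min_{(A,B)\in\mathcal V}R(W,A,B). \tag{2}$$

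Its value is at most the worst-case score of the unprojected data,

$$c^\star=\min_{(A,B)\in\mathcal V}\phi(A^TB^{-1}A). \tag{3}$$

For $d\ge k$, exchanging the maximum and the minimum in (2) gives (3). Kim, Magnani, and Boyd [7] proved that $v_1=c^\star$, with a saddle point, when $k=1$ and $\phi(M)=M$.

Our main result, proved in §2, identifies all pairs $(\phi,d)$ for which $v_d=c^\star$ holds for every $n$ and every $\mathcal V$. The condition is $d\ge\rho(\phi)$, where $\rho(\phi)$ is the largest total rank of the linear inequalities needed to describe a maximal convex subset of a superlevel set of $\phi$. In §3 we evaluate this number. For $k\ge2$ we obtain the following values.

| Criterion | $\phi(M)$ | Features needed, $\rho(\phi)$ |
|---|---|---|
| Lawley–Hotelling trace | $\mathbf{Tr}\,M$ | $k$ |
| Roy's largest root | $\lambda_{\max}(M)$ | $k$ |
| Closest pair | $\min_{i<j}u_{ij}^TMu_{ij}$ | $k(k+1)/2$ |
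| Pillai's trace | $\mathbf{Tr}\,M(I+M)^{-1}$ | $\infty$ |
| Wilks' criterion | $1-1/\det(I+M)$ | $\infty$ |
| Determinant | $\det M$ | $\infty$ |

Thus the classical rule that $k$ features suffice for $k+1$ classes survives convex uncertainty for some criteria and fails for others. In §4 we give sharp bounds on the loss for the criteria of Pillai and Wilks.

The closest earlier results are [7], the robust matched filtering theory of Verdú and Poor [11], and the theorem of Kim and Boyd [6], which lets the discriminant vector be restricted to a convex set. The fractional payoffs in these works involve one mean vector and one feature. (We do not consider constraints on $W$.) Minimax identities with a matrix variable are known for mean squared error, where the payoff is convex-concave; see, *e.g.*, [11, 12]. These correspond to linear $\phi$, a case that we use as a tool and do not claim as new. Closest-pair criteria with known moments are studied in [2, 13], and the use of one robust detector for each pair of hypotheses appears in [5]. Worst-case principal component analysis is studied in [4, 10], with a payoff that is an explained variance or a related quantity. We take the notion of a maximal convex set avoiding a given region from cutting-plane theory; see [1]. To our knowledge, the formula for the number of features and the lower bounds below are new.

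## 2 Robust multiclass Fisher LDA

We begin with some standard least-squares facts. Let $P$ be the orthogonal projector onto $\operatorname{range}(B^{1/2}W)$. Then $M(W,A,B)=A^TB^{-1/2}PB^{-1/2}A$, so

$$A^TB^{-1}A-M(W,A,B)=A^TB^{-1/2}(I-P)B^{-1/2}A\succeq0. \tag{4}$$

The matrix $M(W,A,B)$ depends on $W$ only through its range, and increases with that range. For $d\le n$ we may therefore restrict (2) to matrices with orthonormal columns. These form a compact set, on which $M$ is jointly continuous in $(W,A,B)$. In particular, the maximum in (2) is attained.

For $Y\in\mathbb R^{n\times k}$ define

$$L(Y,A,B)=Y^TA+A^TY-Y^TBY,$$

which is linear in $(A,B)$. If $\operatorname{range}Y\subseteq\operatorname{range}W$, then $M(W,A,B)-L(Y,A,B)=Z^TZ$ with $Z=B^{1/2}Y-PB^{-1/2}A$. Hence

$$L(Y,A,B)\preceq M(W,A,B)\quad\text{whenever }\operatorname{range}Y\subseteq\operatorname{range}W, \tag{5}$$

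with equality for $Y=W(W^TBW)^\dagger W^TA$. Applying (5) with the $Y$ that gives equality at a convex combination shows that $M(W,A,B)$ is convex in $(A,B)$ with respect to $\preceq$. So for every convex $\mathcal V$, compact or not, the set

$$\mathcal K(W,\mathcal V)=\{N\mid N\succeq M(W,A,B)\text{ for some }(A,B)\in\mathcal V\} \tag{6}$$

is convex.

Next we define the number of features. Let $\mathcal S_c=\{M\succeq0\mid\phi(M)\ge c\}$. By Zorn's lemma, each convex subset of $\mathcal S_c$ lies in a convex subset $\mathcal C$ of $\mathcal S_c$ that is maximal under inclusion. The closure of $\mathcal C+\mathbb S^k_+$ is again a convex subset of $\mathcal S_c$. Hence $\mathcal C$ is closed and *upward closed*, meaning that $\mathcal C+\mathbb S^k_+\subseteq\mathcal C$. Let $r(\mathcal C)$ be the least value of $\sum_j\operatorname{rank}Q_j$ over all finite descriptions

$$\mathcal C=\{M\succeq0\mid\langle Q_j,M\rangle\ge1,\ j=1,\dots,p\},\qquad Q_j\succeq0. \tag{7}$$

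We allow $p=0$, and we set $r(\mathcal C)=\infty$ if there is no such description. Define

$$\rho(\phi)=\sup\{r(\mathcal C)\mid c\in\mathbb R,\ \mathcal C\text{ is a nonempty maximal convex subset of }\mathcal S_c\}. \tag{8}$$

**Theorem 1.** *Let $\phi$ be a criterion and let $d\ge1$.*

*(a) Suppose $d\ge\rho(\phi)$. For every $n$ and every nonempty convex compact $\mathcal V$ there is a $W^\star\in\mathbb R^{n\times d}$ such that, for any solution $(A^\star,B^\star)$ of (3),*

$$R(W,A^\star,B^\star)\le R(W^\star,A^\star,B^\star)=c^\star\le R(W^\star,A,B) \tag{9}$$

*for all $W\in\mathbb R^{n\times d}$ and $(A,B)\in\mathcal V$. Consequently*

$$\max_W\min_{(A,B)\in\mathcal V}R(W,A,B)=\min_{(A,B)\in\mathcal V}\max_WR(W,A,B)=c^\star. \tag{10}$$

*(b) Suppose $d<\rho(\phi)$. Then there are $n\le k(d+1)$ and a polytope $\mathcal V\subseteq\mathbb R^{n\times k}\times\mathbb S^n_{++}$ for which $v_d<c^\star$. If also $d\ge k$, the first equality in (10) fails and there is no saddle point.*

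When $k=1$, every nonempty $\mathcal S_c$ is a half-line, so $\rho(\phi)\le1$ and we recover the minimax theorem of [7].

The proof uses two lemmas. The first treats linear criteria, by the first-order argument of [7, 11].

**Lemma 1.** *Let $Q\succeq0$, and let $(\bar A,\bar B)$ minimize $\langle Q,A^TB^{-1}A\rangle$ over $\mathcal V$, with value $t$. If $\operatorname{range}(\bar B^{-1}\bar AQ)\subseteq\operatorname{range}W$, then $\langle Q,M(W,A,B)\rangle\ge t$ for all $(A,B)\in\mathcal V$.*

*Proof.* Put $Y=\bar B^{-1}\bar A$. The derivative of $A^TB^{-1}A$ at $(\bar A,\bar B)$ in the direction $(A-\bar A,B-\bar B)$ is $L(Y,A,B)-\bar A^T\bar B^{-1}\bar A$. Optimality therefore gives $\langle Q,L(Y,A,B)\rangle\ge t$ on $\mathcal V$. The left side does not change when $Y$ is replaced by $Y\Pi$, where $\Pi$ is the orthogonal projector onto $\operatorname{range}Q$. Now apply (5) to $Y\Pi$. $\square$

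The second lemma divides the inequalities defining $\mathcal C$ into groups. Each group is tight at a point where all the other groups are slack.

**Lemma 2.** *Let $\mathcal C\subseteq\mathbb S^k_+$ be nonempty, closed, convex, and upward closed, with $r(\mathcal C)>d$. Then there are $p\le d+1$, convex upward closed sets $\mathcal C_1,\dots,\mathcal C_p\subseteq\mathbb S^k$, matrices $M_i\succ0$ and $Q_i\succeq0$ for $i=1,\dots,p$, and $\delta>0$ such that*

1. *$\mathcal C=\mathbb S^k_+\cap\mathcal C_1\cap\dots\cap\mathcal C_p$;*
2. *$M_i\in\mathcal C$, $\langle Q_i,M_i\rangle=1$, and $\langle Q_i,M\rangle\ge1$ for all $M\in\mathcal C$;*
3. *$M_i-\delta I\in\mathcal C_l$ for $l\ne i$;*
4. *$\sum_i\operatorname{rank}Q_i>d$.*

*Proof.* Let

$$\mathcal Q=\{Q\succeq0\mid\langle Q,M\rangle\ge1\text{ for all }M\in\mathcal C\},\qquad g(M)=\inf_{Q\in\mathcal Q}\langle Q,M\rangle.$$

The set $\mathcal Q$ is closed and does not contain $0$. Since $r(\mathcal C)>0$, we have $\mathcal C\ne\mathbb S^k_+$. For any $N\succeq0$ outside $\mathcal C$, strict separation gives $Q$ and $t$ with $\langle Q,N\rangle<t\le\langle Q,M\rangle$ for all $M\in\mathcal C$. Upward closedness forces $Q\succeq0$, so $t>0$ and $Q/t\in\mathcal Q$. Thus $\mathcal Q$ is nonempty and $\mathcal C=\{M\succeq0\mid g(M)\ge1\}$.

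For $M\succ0$, the function $Q\mapsto\langle Q,M\rangle$ has compact sublevel sets in $\mathbb S^k_+$. The infimum defining $g(M)$ is therefore attained and positive. Being finite and concave on $\mathbb S^k_{++}$, the function $g$ is continuous there and differentiable on a dense subset $\mathcal D$ [8, Theorem 25.5]. Each minimizing $Q$ is a supergradient of $g$, so for $M\in\mathcal D$ the minimizer is unique. Let $\mathcal N$ be the set of these unique minimizers.

Suppose $\sum_{Q\in\mathcal N}\operatorname{rank}Q\le d$. Then $\mathcal N$ is finite, and $g(M)=\min_{Q\in\mathcal N}\langle Q,M\rangle$ on $\mathcal D$, hence on $\mathbb S^k_{++}$. So $\mathcal C$ and $\{M\succeq0\mid\langle Q,M\rangle\ge1\text{ for all }Q\in\mathcal N\}$ have the same positive definite elements. Both sets are closed and upward closed, so they are equal. This contradicts $r(\mathcal C)>d$.

We can therefore choose distinct $Q_1,\dots,Q_p\in\mathcal N$, with $p\le d+1$, satisfying property 4. Choose $M_i\succ0$ at which $Q_i$ is the unique minimizer, scaled so that $g(M_i)=1$. This gives property 2. Define

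$$\mathcal Q_l=\{Q\in\mathcal Q\mid\|Q-Q_l\|_F\le\|Q-Q_j\|_F\text{ for all }j\},$$

$$\mathcal C_l=\{M\in\mathbb S^k\mid\langle Q,M\rangle\ge1\text{ for all }Q\in\mathcal Q_l\}.$$

The cells $\mathcal Q_l$ cover $\mathcal Q$, which gives property 1. For $l\ne i$, the cell $\mathcal Q_l$ is closed and does not contain $Q_i$, so $\min_{Q\in\mathcal Q_l}\langle Q,M_i\rangle>1$. Hence there is a $\theta>0$ with $(1-\theta)M_i\in\mathcal C_l$ for all $l\ne i$. Property 3 follows with $\delta=\theta\min_i\lambda_{\min}(M_i)$. $\square$

*Proof of Theorem 1.* (a) The convex set $\mathcal K(I,\mathcal V)$ lies in $\mathcal S_{c^\star}$. Extend it to a maximal convex subset $\mathcal C$, and take a description (7) of total rank at most $d$. Let $(A_j,B_j)$ minimize $\langle Q_j,A^TB^{-1}A\rangle$ over $\mathcal V$. Each minimum is at least $1$. Choose $W^\star\in\mathbb R^{n\times d}$ whose range contains the ranges of all the matrices $B_j^{-1}A_jQ_j$. By Lemma 1, $M(W^\star,A,B)\in\mathcal C$, so $R(W^\star,A,B)\ge c^\star$ throughout $\mathcal V$. By (4), $R(W,A^\star,B^\star)\le c^\star$ for every $W$. These two inequalities give (9), and hence (10).

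(b) Choose $c$ and a nonempty maximal convex subset $\mathcal C$ of $\mathcal S_c$ with $r(\mathcal C)>d$, and apply Lemma 2. Put $n=kp$, so that $d<n\le k(d+1)$. Let $E_l=e_l\otimes I_k\in\mathbb R^{n\times k}$, and let $\mathbf 1\in\mathbb R^p$ be the vector of ones. We first work with the noncompact convex set

$$\mathcal V_\infty=\{(A,B)\in\mathbb R^{n\times k}\times\mathbb S^n_{++}\mid L(E_l,A,B)\in\mathcal C_l,\ l=1,\dots,p\}. \tag{11}$$

By (5) and property 1, $A^TB^{-1}A\in\mathcal C$ on $\mathcal V_\infty$.

Suppose that a matrix $W$ satisfies $R(W,A,B)\ge c$ on $\mathcal V_\infty$. We will show that $\operatorname{rank}W>d$. The closure $\mathcal K$ of $\mathcal K(W,\mathcal V_\infty)$ is a convex subset of $\mathcal S_c$. For $N\in\mathcal C$ and $\epsilon>0$, put $N_\epsilon=N+\epsilon I$ and

$$A=\mathbf 1\otimes N_\epsilon,\qquad B=\mathbf 1\mathbf 1^T\otimes N_\epsilon+\epsilon I.$$

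Then $L(E_l,A,B)=N$ for all $l$, so $(A,B)\in\mathcal V_\infty$. Since $B\succeq AN_\epsilon^{-1}A^T$, Schur complements give $A^TB^{-1}A\preceq N_\epsilon$. Thus $N_\epsilon\in\mathcal K$, and letting $\epsilon\to0$ shows that $\mathcal C\subseteq\mathcal K$. By maximality, $\mathcal K=\mathcal C$. In particular,

$$\langle Q_i,M(W,A,B)\rangle\ge1\quad\text{for all }i\text{ and all }(A,B)\in\mathcal V_\infty. \tag{12}$$

Now fix $i$, and take

$$A=\mathbf 1\otimes M_i,\qquad B=\mathbf 1\mathbf 1^T\otimes M_i+\delta(I_p-e_ie_i^T)\otimes I_k.$$

For a vector $y$ with blocks $y_1,\dots,y_p\in\mathbb R^k$,

$$y^TBy=\Big(\sum_ly_l\Big)^TM_i\Big(\sum_ly_l\Big)+\delta\sum_{l\ne i}\|y_l\|^2,$$

so $B\succ0$. We have $L(E_i,A,B)=M_i$ and $L(E_l,A,B)=M_i-\delta I$ for $l\ne i$, so $(A,B)\in\mathcal V_\infty$. Also $BE_i=A$, and hence $A^TB^{-1}A=M_i$. From (4), (12), and property 2,

$$\|(I-P)B^{1/2}E_iQ_i^{1/2}\|_F^2=\langle Q_i,\,M_i-M(W,A,B)\rangle\le0.$$

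It follows that $\operatorname{range}(E_iQ_i)\subseteq\operatorname{range}W$. These subspaces are mutually orthogonal as $i$ varies, so $\operatorname{rank}W\ge\sum_i\operatorname{rank}Q_i>d$.

Therefore each $W\in\mathbb R^{n\times d}$ with orthonormal columns has $R(W,A,B)<c$ for some $(A,B)\in\mathcal V_\infty$. For fixed $(A,B)$ this is an open condition on such $W$, so by compactness finitely many pairs $(A,B)$ serve for all of them. Let $\mathcal V\subseteq\mathcal V_\infty$ be the convex hull of these pairs. Then $v_d<c\le c^\star$. Finally, if $d\ge k$, then $\max_WR(W,A,B)=\phi(A^TB^{-1}A)$, so the min-max value is $c^\star$. $\square$

## 3 Robust multiclass Fisher LDA with particular criteria

We first consider quasiconvex criteria, that is, criteria with convex sublevel sets.

**Corollary 1.** *If $\phi$ is quasiconvex, then $\rho(\phi)\le k$. Equality holds if, in addition, $\phi$ is nonconstant and depends only on the eigenvalues of $M$. If $\phi$ is convex, then (3) is a convex problem, and for any solution $(A^\star,B^\star)$ the matrix*

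$$W^\star=B^{\star-1}A^\star \tag{13}$$

*satisfies (9) with $d=k$.*

*Proof.* Let $\mathcal C$ be a nonempty maximal convex subset of $\mathcal S_c$, and let $\mathcal F=\{M\succeq0\mid\phi(M)<c\}$. If $\mathcal F$ is empty, then $r(\mathcal C)=0$. Otherwise $\mathcal F$ is convex and contains $0$. Separation gives $Q\ne0$ and $t$ with $\langle Q,N\rangle\le t\le\langle Q,M\rangle$ for $N\in\mathcal F$ and $M\in\mathcal C$, and as before $Q\succeq0$. The first inequality is strict, because $N+\epsilon I\in\mathcal F$ for small $\epsilon>0$. So $t>0$, and we may take $t=1$. By maximality,

$$\mathcal C=\{M\succeq0\mid\langle Q,M\rangle\ge1\}, \tag{14}$$

which proves $\rho(\phi)\le k$.

Suppose $\phi$ is also nonconstant and depends only on the eigenvalues. Choose $s$ with $c=\phi(sI)>\phi(0)$. Diagonalizing $M$ and averaging over permutations of the diagonal gives $\phi(M)\ge\phi((\mathbf{Tr}\,M/k)I)$. So $\{M\succeq0\mid\mathbf{Tr}\,M\ge ks\}$ lies in a maximal convex subset $\mathcal C$ of $\mathcal S_c$. This $\mathcal C$ excludes $0$ and contains $ks\,uu^T$ for every unit vector $u$. Any description (7) of it thus has $p\ge1$ and $Q_1\succ0$, so $r(\mathcal C)\ge k$.

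If $\phi$ is convex, then (3) is convex because $\phi$ is monotone and $A^TB^{-1}A$ is convex with respect to $\preceq$. Take $c=c^\star$ and $\mathcal C\supseteq\mathcal K(I,\mathcal V)$, and put $M^\star=A^{\star T}B^{\star-1}A^\star$. If $\mathcal F$ is empty, (9) is immediate. Otherwise $\phi(0)<c^\star$, so $sM^\star\in\mathcal F$ for $0\le s<1$, and the matrix $Q$ in (14) satisfies $\langle Q,M^\star\rangle\le1$. Hence $(A^\star,B^\star)$ minimizes $\langle Q,A^TB^{-1}A\rangle$ over $\mathcal V$, with value $1$. Lemma 1 gives $M(W^\star,A,B)\in\mathcal C$ on $\mathcal V$, and (9) follows. $\square$

For the trace and largest-root criteria, even the first equality in (10) can fail when $d<k$. Take $n=k$ and $B=I$, and let $A$ range over the positive semidefinite matrices of trace one. Choosing $A=uu^T$ with $W^Tu=0$ shows that $v_d=0$, whereas the min-max value is at least $1/k^2$.

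The closest-pair criterion needs quadratically many features.

**Corollary 2.** *Let $k\ge2$ and $\phi(M)=\min_{i<j}u_{ij}^TMu_{ij}$. Then $\rho(\phi)=k(k+1)/2$. Moreover, there is a polytope $\mathcal V$ with known covariance $B=I$ for which $c^\star\ge1$ and $v_d=0$ for all $d<k(k+1)/2$.*

*Proof.* For $c\le0$ we have $\mathcal S_c=\mathbb S^k_+$. For $c>0$ the set $\mathcal S_c$ is convex, and has the form (7) with the rank-one matrices $u_{ij}u_{ij}^T/c$. This gives the upper bound.

For the lower bound, let $n=k(k+1)/2$ and index the coordinates by the pairs $i<j$. Allow all means $\mu_0,\dots,\mu_k\in[-2,2]^n$ such that $(\mu_i-\mu_j)_{ij}=1$ for every pair. Then $c^\star\ge1$. If $d<n$, any $W$ has a vector $z$ with $W^Tz=0$, which we scale so that $\|z\|_\infty=z_{ij}=1$ for some pair $(i,j)$. Start with $\mu_i=z$ and all other means zero. Every other pair contains a class outside $\{i,j\}$. Reset that class's mean in the coordinate belonging to the pair, so that the constraint of the pair holds. The resulting means are allowed, and $W^T(\mu_i-\mu_j)=0$. Hence $v_d=0$, and Theorem 1(a) gives $\rho(\phi)>d$. $\square$

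For smooth criteria there is no intermediate case of this kind.

**Corollary 3.** *Let $\phi$ be a criterion that is twice continuously differentiable on $\mathbb S^k_{++}$, with nonzero gradient there. If $\phi$ is not quasiconvex, then $\rho(\phi)=\infty$.*

*Proof.* By continuity, there are $N_0,N_1\succ0$ such that $\phi$ is larger somewhere on the segment between them than at either end. For small $\eta>0$, the restriction of $\phi$ to the curve $\gamma(t)=(1-t)N_0+tN_1+\eta t^2I$, $0\le t\le1$, then has an interior maximum, say at $t_0$. Put $N=\gamma(t_0)$, $V=\gamma'(t_0)$, and $c=\phi(N)$. The gradient $\nabla\phi(N)$ is nonzero and, by monotonicity, positive semidefinite. So

$$\langle\nabla\phi(N),V\rangle=0,\qquad\nabla^2\phi(N)[V,V]\le-2\eta\,\mathbf{Tr}\,\nabla\phi(N)<0.$$

Choose $\tau>0$ so that the quadratic form $q(Z)=\nabla^2\phi(N)[Z,Z]+\tau\|Z\|_F^2$ has $q(V)<0$. On a small open ball $\mathcal B\subseteq\mathbb S^k_{++}$ around $N$, the function $\phi-q/2$ is concave. The implicit function theorem gives a continuously differentiable arc $\Gamma\subseteq\mathcal B$ through $N$, with tangent $V$, on which $\phi=c$. After shortening the arc, we have $q(X-X')<0$ for all distinct $X,X'\in\Gamma$. For any convex combination of points $X_i\in\Gamma$, concavity gives

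$$\phi\Big(\sum_i\theta_iX_i\Big)\ge c-\frac14\sum_{i,j}\theta_i\theta_j\,q(X_i-X_j)\ge c.$$

Hence $\Gamma$ lies in a maximal convex subset $\mathcal C$ of $\mathcal S_c$.

Suppose $\mathcal C$ has a finite description (7). Then two distinct points $X,X'\in\Gamma$ have the same set of tight inequalities, so $X+\epsilon(X-X')\in\mathcal C\cap\mathcal B$ for small $\epsilon>0$. Within $\mathcal B$, the function $\phi$ is strictly concave along this line, and it equals $c$ at $X$ and $X'$. Thus $\phi(X+\epsilon(X-X'))<c$, a contradiction. $\square$

For $k\ge2$, each of the last three criteria in the table is larger at $\mathbf{diag}(2,2,1,\dots,1)$ than at $\mathbf{diag}(1,3,1,\dots,1)$ and $\mathbf{diag}(3,1,1,\dots,1)$. So they are not quasiconvex, and Corollary 3 completes the table.

These conclusions concern sets that are convex in the means and covariances, as in [7]. One could assume instead that the set of pairs $(A,T)$ is convex and compact, where $T=B+AA^T$ is the total scatter matrix. The matrix inversion lemma shows that $N=M(W,A,T)$ equals $I-(I+M(W,A,B))^{-1}$. The criteria of Pillai and Wilks become $\mathbf{Tr}\,N$ and $1-\det(I-N)$, the latter extended by the value $1$ where $\lambda_{\max}(N)\ge1$. Both are quasiconvex criteria in $N$, so under this other model $k$ features suffice by Corollary 1.

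## 4 The size of the minimax gap

When $\rho(\phi)=\infty$, it remains to ask how close $v_d$ must be to $c^\star$. For Pillai's trace and for $\log\det(I+M)$, features beyond the first $k$ do not improve the worst-case ratio at all.

**Proposition 1.** *Let $d\ge k\ge2$ and $\phi(M)=\sum_i\psi(\lambda_i(M))$, where $\psi(x)=x/(1+x)$ or $\psi(x)=\log(1+x)$. Then $v_d\ge c^\star/k$ for every $\mathcal V$. For no $d$ can the constant $1/k$ be increased, even when $B=I$ is known.*

*Proof.* Let $W^\star$ be the discriminant (13) for the trace criterion, and let $t=\min_{\mathcal V}\mathbf{Tr}\,A^TB^{-1}A$. Since $\psi$ is increasing and subadditive, $R(W^\star,A,B)\ge\psi(t)$ on $\mathcal V$. Evaluating $\phi$ at a minimizer of the trace gives $c^\star\le k\psi(t)$.

For sharpness, note that there is an $\eta\in(0,1]$ with the following property: for any $d$ unit vectors in $\mathbb R^k$, some unit vector $z$ has inner product at least $\eta$ in absolute value with each of them. Indeed, the best such bound is a positive continuous function of the $d$ vectors, which range over a compact set. Cover the unit sphere by caps $U_l=\{u\mid\|u\|=1,\ \|u-u_l\|\le\eta/2\}$ with unit centers $u_1,\dots,u_n$. Put $\tau=2(2n+1)/\eta$. Let $\mathcal A$ be the convex compact set of $n\times k$ matrices whose rows $a_l^T$ satisfy

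$$\|a_l\|\le2n+\tau,\qquad a_l^Tu\ge1\ \text{ for all }u\in U_l.$$

The choice $a_l=2u_l$ is feasible, and $A^TA\succeq I$ on $\mathcal A$.

Let $W\in\mathbb R^{n\times d}$ be nonzero, with rows $w_l^T$. Among these rows choose a basis $\{w_l\}_{l\in J}$ of the row space with largest volume. By Cramer's rule, $w_j=\sum_{l\in J}\alpha_{jl}w_l$ with $|\alpha_{jl}|\le1$. Since $|J|\le d$, there are a unit vector $z$ and signs $\sigma_l$ with $\sigma_lz^Tu_l\ge\eta$ for $l\in J$. Set

$$a_j=2u_j\quad(j\notin J),\qquad a_l=\tau\sigma_lz-\sum_{j\notin J}\alpha_{jl}a_j\quad(l\in J).$$

For $l\in J$ and $u\in U_l$ we have $a_l^Tu\ge\tau\eta/2-2n=1$, and the norm bounds hold, so $A\in\mathcal A$. Moreover $W^TA=\tau\big(\sum_{l\in J}\sigma_lw_l\big)z^T$ has rank at most one.

For $\mathcal V=\{(sA,I)\mid A\in\mathcal A\}$ we conclude that $c^\star\ge k\psi(s^2)$ and $v_d\le\psi(s^2n(2n+\tau)^2)$. The ratio of the second bound to the first tends to $1/k$ as $s\to\infty$. $\square$

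For Wilks' criterion the additive gap does tend to zero, uniformly in $n$ and $\mathcal V$. The upper bound below is modeled on the approximation of convex bodies by polytopes [3]. The lower bound is a quantitative form of Theorem 1(b).

**Proposition 2.** *Let $k\ge2$, $m=(k-1)(k+2)/2$, and $\phi=1-\Lambda$, where $\Lambda(M)=1/\det(I+M)$. There are constants $\alpha,\beta>0$, depending only on $k$, such that for all $d\ge k$,*

$$\alpha\,d^{-2/m}\le\sup_{n,\mathcal V}\,(c^\star-v_d)\le\beta\,d^{-2/m}.$$

In particular, the gap for three classes has order $1/d$.

*Proof.* We start with the upper bound. Fix $\epsilon\in(0,1)$, and put $\ell=1-c^\star>0$ and $\ell'=\ell+\epsilon$. We will find a $W$ with $O(\epsilon^{-m/2})$ columns and $\Lambda(M(W,A,B))\le\ell'$ on $\mathcal V$. This suffices, since the gap never exceeds $1$. We may assume $\ell'<1$.

Let $\mathcal G=\{G\in\mathbb S^k\mid0\prec G\preceq I,\ \det G^2=\ell'\}$ and $h=\sqrt{\epsilon/(6k)}$. A difference of two elements of $\mathcal G$ is neither positive nor negative definite, so its spectral norm is at most twice that of its traceless part. The traceless symmetric matrices form a space of dimension $m$. By volume comparison in that space, a maximal $h$-separated subset $\{G_1,\dots,G_p\}$ of $\mathcal G$ has $p\le(1+4/h)^m$.

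For $M=A^TB^{-1}A$ with $(A,B)\in\mathcal V$, the arithmetic-geometric mean inequality gives

$$\langle G_j^2,I+M\rangle\ge k(\ell'/\ell)^{1/k}\ge k+\epsilon/\ell',\qquad j=1,\dots,p. \tag{15}$$

By Lemma 1, there is a $W$ with $kp$ columns for which $M=M(W,A,B)$ also satisfies (15) throughout $\mathcal V$.

Suppose some $M\succeq0$ satisfies (15) and has $\Lambda(M)>\ell'$. Adding a positive multiple of $I$ preserves (15), so we may assume $\Lambda(M)=\ell'$. Then $G=(I+M)^{-1/2}$ lies in $\mathcal G$, and $\|G^{-1}\|^2\le\det(I+M)=1/\ell'$. Choose $j$ with $\|G_j-G\|\le h$. The singular values $\sigma_i$ of $G_jG^{-1}$ have product $1$, and $|\sigma_i-1|\le h/\sqrt{\ell'}\le1/2$. On that range, Taylor's theorem gives $\sigma^2-1-2\log\sigma\le5(\sigma-1)^2$. Hence

$$\langle G_j^2,I+M\rangle=\sum_i\sigma_i^2\le k+5kh^2/\ell'<k+\epsilon/\ell',$$

which contradicts (15). This proves the upper bound.

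For the lower bound, put $p=d+1$. The set $\mathcal X=\{X\succ0\mid\det X=4^k\}$ is a smooth manifold of dimension $m$ through $4I$. It therefore contains points $X_1,\dots,X_p$ with $3I\preceq X_i\preceq5I$ and mutual Frobenius distances at least $2h$. Here $h=\kappa p^{-1/m}$, and $\kappa\in(0,1]$ depends only on $k$. Let $\mathcal X_l$ be the set of $X\in\mathcal X$ for which $X_l$ is a nearest point among $X_1,\dots,X_p$. Define

$$\mathcal C_l=\{N\in\mathbb S^k\mid\langle X^{-1},I+N\rangle\ge k\text{ for all }X\in\mathcal X_l\},\qquad M_i=X_i-I,\qquad\delta=\frac{h^2}{200k}.$$

The sets $\mathcal C_l$ are convex and upward closed, and $M_i\in\mathcal C_i$ by the arithmetic-geometric mean inequality. If $N\succeq0$ lies in every $\mathcal C_l$, then taking $X$ proportional to $I+N$ shows that $\Lambda(N)\le4^{-k}$.

Let $l\ne i$ and $X\in\mathcal X_l$, so that $\|X-X_i\|_F\ge h$. The eigenvalues $\xi_j$ of $X_i^{-1/2}XX_i^{-1/2}$ have product $1$ and satisfy $\sum_j(\xi_j-1)^2\ge h^2/25$. The function $1/\xi-1+\log\xi$ vanishes at $1$ and has derivative $(\xi-1)/\xi^2$, so it is at least $\min\{(\xi-1)^2,1\}/8$. Summing over $j$ gives $\langle X^{-1},X_i\rangle\ge k(1+\delta)$. Since $X_i-\delta I\succeq(1-\delta/3)X_i$ and $(1-\delta/3)(1+\delta)\ge1$, we obtain $M_i-\delta I\in\mathcal C_l$.

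Let $n=kp$, with $E_l$ as in §2. For each $i$, and each $s\in\mathbb R^p$ with $s_i=0$ and all other entries $\pm1$, put

$$A_i=\mathbf 1\otimes M_i,\qquad B_{i,s}=\mathbf 1\mathbf 1^T\otimes M_i+\frac\delta2\,(ss^T+I_p-e_ie_i^T)\otimes I_k.$$

As in §2, $B_{i,s}\succ0$ and $B_{i,s}E_i=A_i$. Also $L(E_l,A_i,B_{i,s})$ equals $M_i$ for $l=i$ and $M_i-\delta I$ otherwise, so it lies in $\mathcal C_l$. Let $\mathcal V$ be the convex hull of all these pairs, and let $\mathcal B_i$ be the convex hull of the matrices $B_{i,s}$ for fixed $i$. By linearity of $L$ and (5), $A^TB^{-1}A$ lies in every $\mathcal C_l$ for $(A,B)\in\mathcal V$. Thus $c^\star=1-4^{-k}$.

Put $\epsilon=\delta/(160\cdot4^k)$, and suppose that $W\in\mathbb R^{n\times d}$ has $\Lambda(M(W,A,B))\le4^{-k}+\epsilon$ on $\mathcal V$. For $B\in\mathcal B_i$ we have $BE_i=A_i$, so the matrix $\Delta=M_i-M(W,A_i,B)$ is positive semidefinite. Moreover

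$$4^{-k}+\epsilon\ge\frac1{\det(X_i-\Delta)}\ge4^{-k}\exp\langle X_i^{-1},\Delta\rangle\ge4^{-k}\Big(1+\frac{\mathbf{Tr}\,\Delta}5\Big),$$

so $\mathbf{Tr}\,\Delta\le\delta/32$. Fix a unit vector $u\in\mathbb R^k$. By (4),

$$\min_{y\in\operatorname{range}W}(y-E_iu)^TB(y-E_iu)=u^T\Delta u\le\delta/32\qquad\text{for all }B\in\mathcal B_i.$$

The objective is convex and coercive in $y$ and linear in $B$, and $\mathcal B_i$ is convex and compact. By the convex-concave minimax theorem [9], a single vector $y^{(i)}\in\operatorname{range}W$ achieves the bound $\delta/32$ for all $B\in\mathcal B_i$.

Put $x_{il}=u^TE_l^Ty^{(i)}$. Take $B=B_{i,s}$ with $s_lx_{il}=|x_{il}|$ for $l\ne i$. Since $M_i\succeq2I$, we get

$$2\Big(\sum_lx_{il}-1\Big)^2+\frac\delta2\Big(\sum_{l\ne i}|x_{il}|\Big)^2\le\frac\delta{32}.$$

Hence $\sum_{l\ne i}|x_{il}|\le1/4$ and $x_{ii}\ge5/8$. The matrix $(x_{il})$ is strictly diagonally dominant, so $y^{(1)},\dots,y^{(p)}$ are linearly independent. This contradicts $\operatorname{rank}W\le d<p$. Therefore $c^\star-v_d>\epsilon$, and $\epsilon$ equals $(d+1)^{-2/m}$ times a positive constant depending only on $k$. $\square$
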